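Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# A short proof of the average performance formula for ℓ₀ approximation in a dictionary

**Abstract**

Let data be uniformly distributed on a ball of radius $\theta$ for some norm on $\mathbb R^N$. They are approximated up to a tolerance $\tau$, in a second norm, using a finite dictionary that spans $\mathbb R^N$. For a fixed dictionary and fixed norms, Malgouyres and Nikolova showed that the probability that $K\le N$ atoms suffice is equivalent to an explicit multiple of $(\tau/\theta)^{N-K}$ as $\tau/\theta\to0$. We derive their theorem from one exact identity and the dominated convergence theorem, without estimating the volume of any cylinder or intersection of cylinders. The same identity also gives non-asymptotic bounds, which we illustrate on two examples.

**Résumé**

**Une preuve courte de la formule de performance moyenne pour l'approximation ℓ₀.** Pour un dictionnaire fini engendrant $\mathbb R^N$ et des données uniformes sur la boule d'une norme, Malgouyres et Nikolova ont calculé un équivalent, à petite tolérance, de la probabilité que $K$ atomes suffisent. Nous le déduisons d'une identité exacte, par convergence dominée.

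## Version française abrégée

Fixons un dictionnaire de rang $N$, deux normes et $K\in\{0,\dots,N\}$. Les données que $K$ atomes approchent à $\tau$ près forment une réunion finie de cylindres (Théorème 1). Nous attribuons chaque point au premier cylindre qui le contient, puis nous dilatons la section de ce cylindre. Pour des données uniformes sur une boule de rayon $\theta$, on obtient l'identité (6). L'intégrande converge presque partout quand $\tau/\theta\to0$, ce qui donne la formule (5).

## 1. The ℓ₀ approximation and its average performance

Let $A$ be a real $N\times M$ matrix of rank $N$, whose columns form the dictionary. Given a norm $\|\cdot\|$ on $\mathbb R^N$ and a tolerance $\tau>0$, the number of columns needed to approximate a datum $d\in\mathbb R^N$ is

$$
\operatorname{val}(\mathcal P_d)=\min\{\ell_0(u):\ u\in\mathbb R^M,\ \|Au-d\|\le\tau\},\qquad \ell_0(u)=\#\{k:u_k\ne0\}. \tag{1}
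$$

Malgouyres and Nikolova [6] assess this model through the probabilities $\mathbb P(\operatorname{val}(\mathcal P_d)\le K)$, where $d$ is uniform on a ball of a norm $f_d$. Their main result, Theorem 2 below, gives the leading term of these probabilities for small tolerances.

Their proof, detailed in [5], is the only one we know of. It describes the event as a union of cylinders and bounds from both sides the volume of each cylinder inside the ball. It then constructs an auxiliary norm for each pair of cylinders in order to bound their intersection, and assembles these estimates.

The formula is related to the Minkowski content of rectifiable sets [1, 3.2.39]. Fryš [2] recently computed this content for neighborhoods defined by an arbitrary convex body, and the same volumes of projections appear there. That route requires geometric measure theory, and we do not use it.

The observation of this Note is that the overlaps need not be measured. In the rescaled coordinates of one cylinder, almost every point eventually leaves all the other cylinders. A single pointwise limit therefore handles both the overlaps and the boundary of the ball.

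The ingredients are known. Theorem 1 and the cylinder coordinates come from [5]. Rescaling before applying dominated convergence is standard. So is counting each point of a union in the first set that contains it, as in [4].

## 2. Main results

Let $B$ and $D$ be the closed unit balls of $\|\cdot\|$ and $f_d$, respectively. For a subspace $V$, let $P_V$ be the orthogonal projector onto $V$, and put $\rho(w,V)=\min_{v\in V}\|w-v\|$.

Fix $K\in\{0,\dots,N\}$. Let $V_1,\dots,V_m$ be the *distinct* subspaces of dimension $K$ spanned by columns of $A$, with $\operatorname{span}\emptyset=\{0\}$. (They are indexed by $\mathcal J(K)$ in [6].) Put $Q_i=P_{V_i^\perp}(B)$ and, for $t>0$, consider the closed cylinders

$$
T_i(t)=\{w:\rho(w,V_i)\le t\}=V_i+tB=V_i+tQ_i. \tag{2}
$$

The last equality holds because $b-P_{V_i^\perp}b\in V_i$ for every $b$.

**Theorem 1** ([5,6])**.** *If $\operatorname{rank}(A)=N$, $\tau>0$ and $K\in\{0,\dots,N\}$, then*

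$$
\{d\in\mathbb R^N:\operatorname{val}(\mathcal P_d)\le K\}=\bigcup_{i=1}^m T_i(\tau). \tag{3}
$$

*Proof.* Each $V_i$ has a basis of $K$ columns. Conversely, since $A$ has rank $N$, the span of at most $K$ columns can be enlarged, one column at a time, to dimension exactly $K$. Hence $\{Au:\ell_0(u)\le K\}=\bigcup_iV_i$, and (3) follows from (1). ∎

We write $\mathbb L^n$ for the Lebesgue measure on a Euclidean space of dimension $n$, with $\mathbb L^0(\{0\})=1$. The constant of [6] is

$$
\overline C_K=\frac1{\mathbb L^N(D)}\sum_{i=1}^m\mathbb L^{N-K}(Q_i)\,\mathbb L^K(V_i\cap D). \tag{4}
$$

**Theorem 2** ([5,6])**.** *Fix two norms $\|\cdot\|$ and $f_d$ on $\mathbb R^N$, an $N\times M$ matrix $A$ of rank $N$, and $K\in\{0,\dots,N\}$. If $d$ is uniform on $\theta D$, where $\theta>0$, then*

$$
\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)=\overline C_K(\tau/\theta)^{N-K}+o\big((\tau/\theta)^{N-K}\big)\quad\text{as }\tau/\theta\to0. \tag{5}
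$$

*Proof.* Put $\varepsilon=\tau/\theta$ and $E_i^\varepsilon=D\setminus\bigcup_{j<i}T_j(\varepsilon)$.

(i) *An identity.* The vector $d/\theta$ is uniform on $D$. By (3), the event occurs exactly when $d/\theta$ lies in one of the disjoint sets $T_i(\varepsilon)\cap E_i^\varepsilon$. By (2), the map $(x,y)\mapsto x+\varepsilon y$ is a bijection from $V_i\times Q_i$ onto $T_i(\varepsilon)$, with Jacobian $\varepsilon^{N-K}$. Hence

$$
\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)=\frac{\varepsilon^{N-K}}{\mathbb L^N(D)}\sum_{i=1}^m\int_{Q_i}\int_{V_i}\mathbf 1_{E_i^\varepsilon}(x+\varepsilon y)\,dx\,dy. \tag{6}
$$

(ii) *Its limit.* Almost every $x\in V_i$ satisfies $f_d(x)\ne1$ and $x\notin V_j$ for all $j<i$. Indeed, the excluded points form the boundary of a convex body in $V_i$ and finitely many proper subspaces of $V_i$. For such an $x$ and any $y$, as $\varepsilon\to0$,

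$$
f_d(x+\varepsilon y)\to f_d(x)\ne1\qquad\text{and}\qquad\rho(x+\varepsilon y,V_j)\to\rho(x,V_j)>0\quad(j<i).
$$

So for small $\varepsilon$, the point $x+\varepsilon y$ lies in no $T_j(\varepsilon)$ with $j<i$, and it lies in $D$ if and only if $x$ does. Thus the $i$th integrand in (6) tends to $\mathbf 1_D(x)$ almost everywhere. It is at most $1$ and vanishes outside the compact set $P_{V_i}(D)\times Q_i$. By dominated convergence, the $i$th integral tends to $\mathbb L^{N-K}(Q_i)\,\mathbb L^K(V_i\cap D)$, which gives (5). ∎

## 3. Meaning and scope of the proof

Theorem 2 does not depend on anything that follows.

(a) *The extreme values of $K$.* For $K=0$ or $K=N$ we have $m=1$, and one of the two integrals in (6) is taken over $\{0\}$. The proof applies unchanged.

(b) *Other data distributions.* Suppose that $d/\theta$ has a fixed bounded Borel density $p$ with bounded support. Suppose also that $p$, as a function on $\mathbb R^N$, is continuous at $\mathbb L^K$-almost every point of each $V_i$. Replacing $\mathbf 1_D/\mathbb L^N(D)$ by $p$ in the proof gives (5) with the constant $\sum_i\mathbb L^{N-K}(Q_i)\int_{V_i}p(x)\,dx$. For weighted limits of this kind with Euclidean neighborhoods, see [7].

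(c) *Non-asymptotic bounds.* The approach of [5] also aims at bounds for fixed $\tau/\theta$. Such bounds follow from (6) as well. Write $D_i=V_i\cap D$ and set

$$
\delta=\max_{b\in B}f_d(b),\qquad\gamma_{ij}=\max_{x\in D_i}\rho(x,V_j)>0\quad(j<i),\qquad\Lambda=\delta+\max_i\sum_{j<i}\frac2{\gamma_{ij}}.
$$

**Proposition 3.** *Under the assumptions of Theorem 2, with $\varepsilon=\tau/\theta$,*

$$
(1-K\Lambda\varepsilon)\,\overline C_K\,\varepsilon^{N-K}\le\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)\le\overline C_K\,\varepsilon^{N-K}. \tag{7}
$$

*The upper bound holds for all $\varepsilon>0$, and the lower bound for $0<\varepsilon<1/\delta$.*

*Proof.* Fix $i$ and $y\in Q_i$, and let $I$ be the inner integral in (6). It suffices to show that $(1-K\Lambda\varepsilon)\mathbb L^K(D_i)\le I\le\mathbb L^K(D_i)$.

The upper bound is Brunn's classical fact that, among parallel sections of a symmetric convex body, the central one is the largest. The compact set $F=\{x\in V_i:x+\varepsilon y\in D\}$ satisfies $\frac12(F-F)\subset D_i$. The Brunn–Minkowski inequality [3] gives $\mathbb L^K(\frac12(F+G))^2\ge\mathbb L^K(F)\,\mathbb L^K(G)$ for compact sets $F,G\subset V_i$. Taking $G=-F$ yields $I\le\mathbb L^K(F)\le\mathbb L^K(D_i)$.

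For the lower bound, choose $b\in B$ with $b-y\in V_i$. By translation in $x$, we may replace $y$ by $b$ in $I$. Put $S_j=\{x\in D_i:\rho(x,V_j)\le2\varepsilon\}$. By the triangle inequality, $x+\varepsilon b\in E_i^\varepsilon$ whenever $x\in(1-\delta\varepsilon)D_i\setminus\bigcup_{j<i}S_j$. Since $(1-\delta\varepsilon)^K\ge1-K\delta\varepsilon$, we get

$$
I\ge(1-K\delta\varepsilon)\,\mathbb L^K(D_i)-\sum_{j<i}\mathbb L^K(S_j).
$$

It remains to check that $\mathbb L^K(S_j)\le Kt\,\mathbb L^K(D_i)$, where $t=2\varepsilon/\gamma_{ij}$. An index $j<i$ exists only if $K\ge1$, so we may assume $t<1$. Let $z\in D_i$ attain $\gamma_{ij}$. The Hahn–Banach theorem gives a linear form $\varphi$ on $V_i$ with $|\varphi|\le\rho(\cdot,V_j)$ and $\varphi(z)=\gamma_{ij}$. The set

$$
H=tz+(1-t)\{x\in D_i:\varphi(x)>0\}
$$

lies in $D_i$ by convexity, and $\varphi>2\varepsilon$ on it. Therefore $H$ and $-H$ are disjoint subsets of $D_i\setminus S_j$. By the symmetry of $D_i$, their total measure is $(1-t)^K\mathbb L^K(D_i)\ge(1-Kt)\mathbb L^K(D_i)$. ∎

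## 4. Two examples with exact probabilities

### 4.1. Case $\|\cdot\|=f_d=\ell_\infty$ and $A=\mathrm{Id}$

Here $\operatorname{val}(\mathcal P_d)$ counts the coordinates with $|d_k|>\tau$. For $\varepsilon<1$ it is binomial with parameters $N$ and $1-\varepsilon$. Thus, for $0<K<N$,

$$
\mathbb P\big(\operatorname{val}(\mathcal P_d)\le K\big)=\sum_{k=0}^K\binom Nk(1-\varepsilon)^k\varepsilon^{N-k}=\binom NK\varepsilon^{N-K}\Big(1-\frac{K(N-K)}{N-K+1}\,\varepsilon+O(\varepsilon^2)\Big).
$$

This agrees with (4), which gives $\overline C_K=\binom NK$. It also shows that the order $\varepsilon$ of the relative error in (7) cannot be improved in general.

### 4.2. Case $\|\cdot\|=f_d=\ell_2$ and $N=M=2$

Let $K=1$, and let the two columns make an angle $\alpha\in(0,\pi/2]$. Each of the two strips covers an area $2(\arcsin\varepsilon+\varepsilon\sqrt{1-\varepsilon^2})$ of the disc $D$, for $\varepsilon\le1$. They meet in a rhombus of area $4\varepsilon^2/\sin\alpha$, which lies in $D$ when $\varepsilon\le\sin(\alpha/2)$. In that range,

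$$
\mathbb P\big(\operatorname{val}(\mathcal P_d)\le1\big)=\frac4\pi\Big(\arcsin\varepsilon+\varepsilon\sqrt{1-\varepsilon^2}-\frac{\varepsilon^2}{\sin\alpha}\Big)=\frac{8\varepsilon}\pi\Big(1-\frac{\varepsilon}{2\sin\alpha}+O(\varepsilon^2)\Big).
$$

Since $\gamma_{21}=\sin\alpha$, the dependence of $\Lambda$ on the angle has the right order.

This example also shows why the intersections are delicate. Proposition 2 in the arXiv text of [5] bounds the area of the rhombus by $4\pi\varepsilon^2$, which is too small when $\sin\alpha<1/\pi$. The decomposition (28) used there fails for two lines that are not perpendicular. Theorem 2 is unaffected, since the proof in Section 2 needs no such bound.
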